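# On the limits of dynamic programming and branch-and-bound for the Product Knapsack Problem with small profits

Claude

*Autonomous unpublished manuscript*

**Abstract** The Product Knapsack Problem (PKP) asks for a set of items of weight at most $C$ whose profits have maximum product. D'Ambrosio, Furini, Monaci and Traversi solve it by a dynamic program with $O(nC)$ states. We study how far this bound can be improved when the profits are small. Our model covers dynamic programming by weights or profits and branch-and-bound on the items with linear programming bounds and dominance. It does not cover cutting planes or algebraic methods. For distinct positive profits at most $P$, the worst-case complexity in this model is $\exp(P^{1-o(1)})$, whereas the ordinary knapsack problem is polynomial in $P$. In terms of the capacity, the complexity is $C^{o(1)}$ for $P\le\ln C$, but $C^{\Omega(1)}$ for $P\le(\ln C)^K$ with any fixed $K>1$, and at least $C^{1-2/K-o(1)}$ for $K>2$. These results are unconditional. If the Riemann zeta function has no zeros with real part above $7/8$, as recently announced, then for $K>16$ the bound $O(nC)$ is optimal in the model up to a power of $\ln C$.

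**Keywords** Product knapsack problem · Dynamic programming · Branch-and-bound · Lower bounds · Prime numbers

## 1 Introduction

The Knapsack Problem (KP) is easy as soon as one of its two rows of data is small. With $n$ items, capacity $C$ and integer profits at most $P$, dynamic programming by weights uses $O(nC)$ states, and dynamic programming by profits uses $O(n^2P)$ states.

D'Ambrosio, Furini, Monaci and Traversi [5] introduced the following multiplicative variant.

(PKP) *input*: Items $N=\{1,\dots,n\}$ with integer profits $p_j$ and positive integer weights $w_j$, and an integer capacity $C$.

*objective*: Among the sets $S\subseteq N$ of weight at most $C$, find one that maximizes $\prod_{j\in S}p_j$.

Their two most effective methods are a dynamic program by weights, $DP_{PKP}$, with $O(nC)$ states, and an integer linear program, ILP1. For positive profits ILP1 reads

$$\max\Big\{\sum_{j\in N}(\ln p_j)x_j:\ \sum_{j\in N}w_jx_j\le C,\ x\in\{0,1\}^n\Big\}.\tag{1}$$

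We ask whether small profits allow one to improve on these methods, as they do for KP. Throughout, profits are positive, $P\ge2$ is an integer upper bound on them, and $z^*$ is the optimal value. The empty product is 1, and we write

$$a(S)=\sum_{j\in S}\ln p_j .$$

*Earlier work on PKP.* The NP-hardness argument in [5] exponentiates the profits of a KP instance and, as noted in [17], is not a polynomial reduction. Weak NP-hardness was proved by Halman et al. [9] and by Pferschy, Schauer and Thielen [17]. The latter authors also give an approximation scheme with running time $O(n^4\varepsilon^{-1}\log P)$, and remark that an exact dynamic program by logarithmic profits does not seem to be available. Their reduction starts from the question whether some subset has a prescribed product. We show in Sect. 5 that this question is too easy to yield bounds of the order proved here.

*Lower bounds for the Knapsack Problem.* Chvátal [4] proved exponential lower bounds for algorithms that combine branching, bounding and dominance. Alekhnovich et al. [2] treated a model of backtracking and dynamic programming, and de Colnet [6] treated decomposable circuits. Abboud et al. [1] excluded time $C^{1-\delta}2^{o(n)}$ for Subset Sum under the Strong Exponential Time Hypothesis, whose refutation has since been announced (see [14]). In all these results the hard instances have coefficients at least as large as the lower bound itself, up to a factor polynomial in $n$. For KP this is unavoidable. In our instances the profits are exponentially smaller.

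*Paper contribution.* In Sect. 2 we define certificates of optimality. They are produced by $DP_{PKP}$, by dynamic programming by profits, and by branch-and-bound on the variables of (1) with dominance. Our lower bounds concern the size of such certificates, not the running time of arbitrary algorithms. Sect. 3 develops the tools, and Sect. 4 proves the lower bounds in Table 1. It also shows that the linear dependence on $1/\varepsilon$ in [17] is essentially optimal in the model, already for profits polylogarithmic in $1/\varepsilon$. Sect. 5 compares our bounds with the NP-hardness reduction, and Sect. 6 lists some open questions.

**Table 1** Worst-case size of a smallest certificate, for distinct positive profits and fixed $K$

| Profits at most | Size | Proposition |
|---|---|---|
| $P$ | at most $\exp(O(P/\ln P))$ | 2 |
| $P$ | at least $\exp(\Omega(P/\ln^2P))$ | 5 |
| $\ln C$ | at most $C^{o(1)}$ | 2 |
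| $(\ln C)^K$, $K>1$ | at least $C^{(1-1/K)^2/12-o(1)}$ | 6 |
| $(\ln C)^K$, $K>2$ | at least $C^{1-2/K-o(1)}$ | 7 |
| $(\ln C)^K$, $K>2/(1-\theta)$ | at least $C/(\ln C)^{2K}$, if $\zeta(s)\ne0$ for $\operatorname{Re}s>\theta$ | 8 |

Only the last row has a hypothesis. A recent preprint of OpenAI [16] asserts it with $\theta=7/8$, which gives $K>16$, and Ji [12] gives another proof with $\theta=599/600$. We have not checked those proofs.

## 2 Certificates of optimality

In this section we first define the model. We then show that the usual algorithms fit into it, which gives our upper bounds.

### 2.1 Definition

A state of a dynamic program stands for a family of partial solutions. Accordingly, a *scheme* is a directed acyclic graph in which every node $v$ has an item set $N_v\subseteq N$ and a nonempty family $F_v$ of subsets of $N_v$. There are three kinds of nodes.

- A *leaf* has $|N_v|\le1$.
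- A *union* has two children $u,u'$ with $N_u=N_{u'}=N_v$, and $F_v=F_u\cup F_{u'}$.
- A *join* has two children whose item sets partition $N_v$, and $F_v=\{A\cup A':A\in F_u,\ A'\in F_{u'}\}$.

Schemes are the smooth decomposable circuits of knowledge compilation (see [3, 6]). No order of the items is prescribed. Identifying sets with their incidence vectors, we associate with each node $v$ such that $N_v=N$ the bound

$$ub(v)=\max\Big\{\sum_{j\in N}(\ln p_j)x_j:\ x\in\operatorname{conv}F_v,\ \sum_{j\in N}w_jx_j\le C\Big\},$$

where the maximum over the empty set is $-\infty$.

For $\varepsilon\ge0$, an *$\varepsilon$-certificate* is a scheme with some designated nodes, called *terminals*, such that

1. every terminal $v$ has $N_v=N$ and $ub(v)\le\ln z^*+\varepsilon$;
2. every feasible set belongs to the family of some terminal.

Its *size* is its number of nodes. A *certificate* is a $0$-certificate. It may depend on the whole instance, and neither finding it nor computing the bounds is charged. The model does not include cutting planes, divisibility tests, dominance rules between items, or branching on general disjunctions.

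### 2.2 Algorithms that produce certificates

Consider a branch-and-bound tree for (1). Each node $v$ fixes the items of a set $N_v$ and selects a subset $A_v\subseteq N_v$. Exactly one of the following happens to it.

- It is branched on a free item.
- It is *pruned*, because its linear programming relaxation is infeasible or has value at most $\ln z^*$.
- It is *dominated*, that is, discarded in favour of a non-dominated node that fixes the same items and whose selected set has no larger weight and no smaller product.

**Proposition 1** *The following hold.*

1. *Algorithm $DP_{PKP}$ yields a certificate of size $O(nC)$.*
2. *A branch-and-bound tree with $b$ nodes yields a certificate of size $O(nb)$.*
3. *For $0<\varepsilon\le1$, dynamic programming by rounded logarithmic profits, as in [17], yields an $\varepsilon$-certificate of size $O(n^3\varepsilon^{-1}\ln P)$.*

*Proof* For the first claim, give state $(j,s)$ the family of subsets of $\{1,\dots,j\}$ of weight at most $s$. It is obtained from states $(j-1,s)$ and $(j-1,s-w_j)$ with at most two joins and one union. The only terminal is $(n,C)$.

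For the second claim, give the root the family $\{\emptyset\}$. For any other node $u$, let $G_u$ be the family of its parent joined with the branching decision that leads to $u$. For a non-dominated node $v$, let $F_v$ be the union of $G_v$ and of all $G_u$ with $u$ discarded in favour of $v$. By induction on $|N_v|$, every member of $F_v$ has at least the weight of $A_v$ and at most its product.

For each pruned node $v$, create a terminal by joining $F_v$ with the family of all subsets of $N\setminus N_v$. In any point of its convex hull, replacing the coordinates in $N_v$ by $A_v$ neither increases the weight nor decreases the objective. Its bound is therefore at most $\ln z^*$. Every $S\subseteq N$ lies in the family of a terminal: follow the branches chosen by $S$, passing to the dominating node when necessary.

For the third claim, group the subsets of $\{1,\dots,j\}$ by the value of $\sum_{i\in S}\lfloor(n/\varepsilon)\ln p_i\rfloor$. The terminals are the groups with $j=n$ that contain a feasible set. Within a group, the values $a(S)$ differ by at most $\varepsilon$. □

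**Proposition 2** *Every instance with distinct profits in $\{1,\dots,P\}$ has a certificate of size $\exp(O(P/\ln P))$. If $P\le\ln C$, this is at most $C^{o(1)}$ as $C\to\infty$.*

*Proof* Group the subsets of $\{1,\dots,j\}$ by their exact product, and choose the terminals as above. All products divide $P!$, so it suffices to bound the number of its divisors (see [7] for precise estimates). The logarithm of this number is at most $\sum_{q\le P}\ln(1+2P/q)$, where $q$ runs over the primes.

The primes up to $\sqrt P$ contribute $O(\sqrt P\ln P)$. For $2^i\le\sqrt P$, the interval $(P/2^{i+1},P/2^i]$ contains $O(2^{-i}P/\ln P)$ primes, each contributing $O(i+1)$. The total is $O(P/\ln P)$. □

## 3 Structure of the hard instances

From now until the end of Sect. 4, $P$ is sufficiently large and the profits are distinct primes in $(P/2,P]$. By the prime number theorem, this interval contains at least $P/(3\ln P)$ primes.

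### 3.1 Weights and capacity

Suppose that $\tau\ge\ln P$ and $0<\gamma\le1$ satisfy

$$|a(S)-\tau|\ge\gamma\qquad\text{for all }S\subseteq N.\tag{2}$$

As in [17], we use rounded logarithms as weights:

$$R=\frac{n+1}{\gamma},\qquad w_j=\lfloor R\ln p_j\rfloor,\qquad C=\lceil R\tau\rceil.\tag{3}$$

In this section we fix such an instance and an $\varepsilon$-certificate of size $L$, where $0\le\varepsilon<\gamma$.

**Observation 1** *A set $S$ is feasible if and only if $a(S)<\tau$. If the family of a terminal contains a feasible set, then it contains only feasible sets.*

*Proof* Every $x\in[0,1]^n$ with $\sum_j(\ln p_j)x_j\le\tau$ has weight at most $R\tau\le C$. A set with $a(S)\ge\tau+\gamma$ has weight at least $R\tau+R\gamma-n=R\tau+1>C$. Together with (2), this proves the first claim and gives $\ln z^*\le\tau-\gamma$.

If $F_v$ contains a feasible and an infeasible set, then the segment between them contains a point of objective value $\tau$. This point satisfies the capacity constraint. Hence $ub(v)\ge\tau>\ln z^*+\varepsilon$, and $v$ is not a terminal. □

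### 3.2 Decomposition of almost optimal sets

Call $S$ *$\eta$-tight* if $\tau-\eta\le a(S)<\tau$. An *$r$-pattern* consists of a partition $V_1,\dots,V_r$ of $N$ and closed intervals $J_1,\dots,J_r$. A set $S$ *matches* the pattern if $a(S\cap V_i)\in J_i$ for all $i$.

The next proof cuts a circuit into balanced parts, a standard technique [3, 11]. Its exchange step is an approximate version of [6, Lemma 1].

**Proposition 3** *Let $d\ge1$ and $r\ge2$ be integers, and let $\eta>0$. There is a list of at most $L^{r-1}$ $r$-patterns, with intervals of length $r\eta$, that has the following property. For every $\eta$-tight set $S$ and every $U\subseteq N$ with $|U|\ge2dr$, the set $S$ matches a pattern of the list with $|U\cap V_i|\ge d$ for all $i$.*

*Proof* Take a terminal $v$ with $S\in F_v$ and trace how $S$ is generated. At a union $u$, move to a child whose family contains $S\cap N_u$. At a join, move to both children. Every visited node $u$ has $S\cap N_u\in F_u$, and the item sets of any two visited nodes are nested or disjoint.

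Let $m_u=\max\{a(A):A\in F_u\}$. If $u$ is visited and $A\in F_u$, then $(S\setminus N_u)\cup A\in F_v$. By Observation 1, $a(S)-a(S\cap N_u)+m_u<\tau$. Since $S$ is $\eta$-tight, we obtain

$$m_u-\eta\le a(S\cap N_u)\le m_u.\tag{4}$$

We choose visited nodes $u_1,\dots,u_{r-1}$ in turn. At step $i$, call an element of $U$ *new* if it lies in none of $N_{u_1},\dots,N_{u_{i-1}}$. Start at $v$, and move to a visited child with at least $d$ new elements for as long as there is one. Let $u_i$ be the node where we stop. It is a leaf or a join, so it has at most $2d$ new elements. As $|U|\ge2dr$, at least $d$ new elements are available at every step and after the last one. Thus the sets

$$V_i=N_{u_i}\setminus\bigcup_{h<i}N_{u_h}\quad(i<r),\qquad V_r=N\setminus\bigcup_{h<r}N_{u_h}$$

partition $N$, and each contains at least $d$ elements of $U$.

Since $N_{u_i}$ has a new element, each earlier set $N_{u_h}$ is contained in it or disjoint from it. Hence $V_i$ arises from $N_{u_i}$, or from $N$ if $i=r$, by removing pairwise disjoint earlier sets. It follows that $a(S\cap V_i)$ is a signed sum of at most $r$ terms. By (4) and the tightness of $S$, each term lies in an interval of length $\eta$ that does not depend on $S$. So $S$ matches a pattern determined by $(u_1,\dots,u_{r-1})$, and there are at most $L^{r-1}$ such sequences. □

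### 3.3 A counting bound

Products of few primes have well-separated logarithms, while products of many primes must cluster. The same contrast underlies the prime number lattice of Schnorr and Adleman, as used by Ajtai and Micciancio (see [13]).

**Proposition 4** *Let $d\ge1$ and $r\ge2$ be integers, let $k=2dr<n$, and let $0<\eta\le P^{-d}/r$. If a fraction at least $P^{-d}/(2rk)$ of the $k$-element subsets of $N$ is $\eta$-tight, then*

$$L\ge\frac1{2rk}\left(\frac{n/k-1}{P^{1/r}}\right)^{d}.\tag{5}$$

*Proof* Assign to each $\eta$-tight $k$-set $S$ a pattern given by Proposition 3 with $U=S$. Fix one pattern. For a set $S$ assigned to it, let $D_i$ consist of the first $d$ items of $S\cap V_i$, and let $S'=S\setminus\bigcup_iD_i$. Then $|S'|=k/2$.

We claim that $S'$ determines $S$. The value $a(D_i)$ lies in $J_i-a(S'\cap V_i)$, an interval of length at most $P^{-d}$. Integers $1\le m<m'\le P^d$ satisfy $\ln(m'/m)>1-m/m'\ge P^{-d}$. Hence the product of the profits in $D_i$ is determined. By unique factorization, so is $D_i$.

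There are therefore at most $L^{r-1}\binom n{k/2}$ tight $k$-sets, and

$$L^{r}\ge L^{r-1}\ge\frac{P^{-d}}{2rk}\cdot\frac{\binom nk}{\binom n{k/2}}\ge\frac{P^{-d}}{2rk}\Big(\frac{n-k}k\Big)^{dr}.$$

Taking $r$-th roots gives (5). □

## 4 Lower bounds

We now give two ways of choosing the profits and the numbers $\tau$ and $\gamma$. Both rely on averaging, and we do not claim that the instances can be generated in polynomial time.

### 4.1 First construction

Take all primes in $(P/2,P]$ as profits. Given $d\ge1$ and $r\ge2$ with $k=2dr<n$, put $\eta=P^{-d}/r$. The values $a(S)$ of the $k$-sets lie in an interval of length $k\ln2$, which can be covered by $2rkP^d$ intervals of length $\eta/2$. Choose one that contains the values of the largest number of $k$-sets, and let $T$ be the largest product among these sets. Define

$$\tau=\ln(T+\tfrac12),\qquad\gamma=\tfrac14P^{-k}.$$

The logarithm of any positive integer differs from $\tau$ by at least $1/(2T+2)\ge\gamma$, so (2) holds. Moreover $T\ge(P/2)^{2dr}\ge P^{dr}\ge rP^d$, whence $\tau-\ln T\le1/(2T)\le\eta/2$. All $k$-sets of the chosen interval are thus $\eta$-tight, and (5) holds. By (3),

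$$P^k\le C\le P^{k+3}.\tag{6}$$

**Proposition 5** *For every sufficiently large $P$ there is an instance whose profits are the primes in $(P/2,P]$ and whose certificates all have size $\exp(\Omega(P/\ln^2P))$.*

*Proof* Take $r=\lceil\log_2P\rceil$ and $d=\lfloor n/(10r)\rfloor$. Then $P^{1/r}\le2$ and $n/k\ge5$. Inequality (5) gives $L\ge2^d/(2rk)$, and $d=\Omega(P/\ln^2P)$. □

In terms of the number of items, these instances have profits $O(n\ln n)$ and need certificates of size $2^{\Omega(n/\ln n)}$. The same construction shows that the second part of Proposition 2 fails for every higher power of $\ln C$.

**Proposition 6** *For every fixed $K>1$ there is a sequence of instances, with $C\to\infty$ and distinct prime profits at most $(\ln C)^K$, whose certificates all have size at least $C^{(1-1/K)^2/12-o(1)}$.*

*Proof* Put $\beta=1-1/K$, $r=\lceil2/\beta\rceil\le3/\beta$ and $d=\lceil P^{1/K}\rceil$, and let $P\to\infty$. Then $n/k-1=P^{\beta-o(1)}$, so (5) gives $L\ge P^{(\beta/2-o(1))d}$. By (6), $\ln C=(2dr+O(1))\ln P$. Hence $L\ge C^{\beta/(4r)-o(1)}$, and $\beta/(4r)\ge\beta^2/12$. Finally, $\ln C\ge d$ implies $P\le(\ln C)^K$. □

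### 4.2 Second construction

The first construction wastes capacity, because $\gamma$ is much smaller than $\eta$. To make them comparable, we keep only primes whose logarithms are close to a common grid, and place $\tau$ halfway between two grid points. This imitates the instances with even weights and odd capacity of Jeroslow [10], a type that also appears in the test bed of [5].

Write $\|x\|$ for the distance from $x$ to the nearest integer.

**Observation 2** *For every integer $k\ge1$ and every real $M_0\ge1$ there is a real $M\in[M_0,2M_0]$ such that the set*

$$Q=\{q\in(P/2,P]\text{ prime}:\ \|M\ln q\|\le1/(8k)\}$$

*has at least $P/(24k\ln P)$ elements.*

*Proof* Choose $M$ uniformly. Then $M\ln q$ is uniform on an interval of length at least 1, and at least half of this interval is made up of whole periods of $\|\cdot\|$. So each prime of $(P/2,P]$ belongs to $Q$ with probability at least $1/(8k)$. Now take expectations. □

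Let $2\le k\le P$ and take the primes of $Q$ as profits, so that

$$n\ge\frac P{24k\ln P}.\tag{7}$$

If $|S|\le2k$, then $Ma(S)$ is within $1/4$ of an integer, which we denote by $t(S)$. For any set $S_0$ with $2\le|S_0|\le k$, define

$$\tau=\frac{t(S_0)+1/2}M,\qquad\gamma=\frac1{4M}.\tag{8}$$

Then $\ln P\le\tau\le k\ln P+1$. Condition (2) holds for $|S|\le2k$ by the definition of $t(S)$. It holds for larger sets because they have $a(S)\ge2k\ln(P/2)\ge\tau+1$. Every $S$ with $|S|\le2k$ and $t(S)=t(S_0)$ is $(1/M)$-tight. Since $n=O(P/\ln P)$, equation (3) gives

$$M\le C=O(MPk).\tag{9}$$

**Proposition 7** *For every fixed $K>2$ there is a sequence of instances, with $C\to\infty$ and distinct prime profits at most $(\ln C)^K$, whose certificates all have size at least $C^{1-2/K-o(1)}$.*

*Moreover, along this sequence there are values $\varepsilon\to0$ such that the profits are at most $\ln^K(1/\varepsilon)$ and all $\varepsilon$-certificates have size at least $(1/\varepsilon)^{1-2/K-o(1)}$.*

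*Proof* Take $r=\lceil\log_2P\rceil$, $d=\lceil P^{1/K}\rceil$, $k=2dr$ and $M_0=rP^d$. By (7), $n/k\ge P^{1-2/K-o(1)}$, which tends to infinity. On the $k$-sets, $t(S)$ takes at most $Mk\ln2+2\le2rkP^d$ values. Choose a $k$-set $S_0$ with the most frequent value.

Proposition 4 applies with $\eta=1/M$. It shows that, for all $\varepsilon<\gamma$, every $\varepsilon$-certificate has size at least $P^{(1-2/K-o(1))d}$. Put $\varepsilon=1/(8M)$. By (9), both $C$ and $1/\varepsilon$ lie between $P^d$ and $P^{d+O(1)}$. In particular, their logarithms are at least $P^{1/K}$, and both claims follow. □

In particular, for no $\delta>0$ do all instances have certificates of size $C^{1-\delta}(nP)^{O(1)}$.

### 4.3 A bound that is tight up to logarithmic factors

The loss $2/K$ in Proposition 7 comes from using only the fact that distinct integers differ by at least 1. We remove it by showing that the logarithms of the primes in $Q$ do not concentrate near any much coarser grid of spacing at most 1.

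**Proposition 8** *Suppose that $\zeta(s)\neq0$ for $\operatorname{Re}s>\theta$, where $1/2\le\theta<1$, and fix $K>2/(1-\theta)$. There is a sequence of instances, with $C\to\infty$ and distinct prime profits at most $(\ln C)^K$, whose certificates all have size at least $C/(\ln C)^{2K}$.*

*Moreover, along this sequence there are values $\varepsilon\to0$ such that the profits are at most $\ln^K(1/\varepsilon)$ and all $\varepsilon$-certificates have size*

$$\Omega\Big(\frac1{\varepsilon\,\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)}\Big).$$

*Proof* Fix $\sigma$ with $\theta<\sigma<1-2/K$. Implied constants may depend on $\theta$, $\sigma$ and $K$. Use the second construction with

$$H=2^{14},\qquad M_0=\exp(P^{1/K}),\qquad k=\lceil20H^2\ln(2M_0)\rceil.$$

Then $k=O(P^{1/K})$ and $k^2\ln P=o(P)$. By (7), $n\ge k$.

*Step 1: a sum over primes.* Let $\Lambda$ be the von Mangoldt function. For real $\xi$, Mellin inversion gives

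$$\psi(\xi):=\sum_{m\ge1}\Lambda(m)e^{-m/P}m^{2\pi i\xi}=-\frac1{2\pi i}\int_{\operatorname{Re}s=2}\frac{\zeta'}{\zeta}(s-2\pi i\xi)\,\Gamma(s)P^s\,ds.$$

We use the following classical facts [19, Theorems 9.2 and 9.6(A)]. For $-1\le x\le2$ and $|y|\ge2$, the value $(\zeta'/\zeta)(x+iy)$ equals $\sum_\varrho(x+iy-\varrho)^{-1}+O(\ln|y|)$. Here the sum runs over the zeros $\varrho$ with $|\operatorname{Im}\varrho-y|\le1$, and there are $O(\ln|y|)$ of them. Under our hypothesis, it follows that $(\zeta'/\zeta)(x+iy)=O(\ln|y|)$ for $\sigma\le x\le2$ and $|y|\ge2$. The function is also bounded on the segment $x=\sigma$, $|y|\le2$.

Since $\Gamma$ decays exponentially in vertical strips, we may move the line of integration to $\operatorname{Re}s=\sigma$. The only pole crossed is $s=1+2\pi i\xi$, so

$$\psi(\xi)=\Gamma(1+2\pi i\xi)P^{1+2\pi i\xi}+O\big(P^\sigma\ln(|\xi|+2)\big).$$

From $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$ we conclude that

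$$|\psi(\xi)|\le Pe^{-|\xi|}+O\big(P^\sigma\ln(|\xi|+2)\big)\qquad\text{if }\xi=0\text{ or }|\xi|\ge1.\tag{10}$$

*Step 2: coarser grids.* Put $W=M/(2H)$ and let $1\le|\xi|\le W$. Let $B$ be the number of primes $q\in Q$ with $\|\xi\ln q\|\le1/(2H)$. We show that $B\le n/8$.

The Fejér kernel

$$\Phi_h(x)=\sum_{|l|<h}\Big(1-\frac{|l|}h\Big)e^{2\pi ilx}=\frac{\sin^2(\pi hx)}{h\sin^2(\pi x)}$$

is nonnegative, and it is at least $h/3$ when $\|x\|\le1/(2h)$. Therefore

$$B\cdot\frac{kH}9\cdot\frac{\ln(P/2)}e\le\sum_{m\ge1}\Lambda(m)e^{-m/P}\Phi_k(M\ln m)\Phi_H(\xi\ln m)\le\sum_{|l|<k}\ \sum_{|l'|<H}|\psi(lM+l'\xi)|.$$

Apply (10) to each term on the right. The main terms with $l=0$ add up to at most $P(1+2/(e-1))<2.2P$. For $l\ne0$ we have $|lM+l'\xi|\ge M/2$, so these main terms add up to at most $4kHPe^{-M/2}=o(P)$. The error terms add up to $O(kP^\sigma\ln(kM))=O(P^{\sigma+2/K})=o(P)$.

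The right-hand side is thus at most $3P$, uniformly in $\xi$. With (7) we get

$$B\le\frac{80P}{kH\ln P}\le\frac{1920\,n}H\le\frac n8.$$

*Step 3: short intervals are unlikely.* Form a random set $S$ by including each item independently with probability $\rho=k/(2n)\le1/2$. Let $V\subseteq N$ have at least $\lfloor n/4\rfloor$ items, and put $Z=a(S\cap V)$.

For $1\le|\xi|\le W$, Step 2 shows that at least $n/10$ items $j\in V$ have $\|\xi\ln p_j\|>1/(2H)$, and hence $|\sin(\pi\xi\ln p_j)|\ge1/H$. Since $4\rho(1-\rho)\ge k/n$,

$$\big|\mathbb E\,e^{2\pi i\xi Z}\big|^2=\prod_{j\in V}\big(1-4\rho(1-\rho)\sin^2(\pi\xi\ln p_j)\big)\le\exp\Big(-\frac k{10H^2}\Big)\le\frac1{M^2}.$$

Esseen's inequality [8] states that any real random variable $Z$ falls in a given interval of length $1/W$ with probability at most

$$\frac cW\int_{-W}^W\big|\mathbb E\,e^{2\pi i\xi Z}\big|\,d\xi,$$

where $c$ is an absolute constant. Here the integral is at most $2+2W/M\le3$. As $2/M\le1/W$, we obtain

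$$\Pr[a(S\cap V)\in J]=O(1/M)\qquad\text{for every interval }J\text{ of length }2/M.\tag{11}$$

*Step 4: counting patterns.* By Chebyshev's inequality, $2\le|S|\le k$ with probability at least $1/2$. On this event $t(S)$ takes at most $2Mk\ln P$ values. Choose $S_0$ in (8) with the most likely value. Then $S$ is $(1/M)$-tight with probability at least $1/(4Mk\ln P)$.

Consider an $\varepsilon$-certificate of size $L$ with $\varepsilon<\gamma$. Apply Proposition 3 with $r=2$, $d=\lfloor n/4\rfloor$, $\eta=1/M$ and $U=N$. Every tight set matches one of at most $L$ patterns whose two parts each have at least $\lfloor n/4\rfloor$ items. The sets $S\cap V_1$ and $S\cap V_2$ are independent. By (11), each of these patterns is matched with probability $O(M^{-2})$. Hence

$$L=\Omega\Big(\frac M{k\ln P}\Big).\tag{12}$$

By (9), $L=\Omega(C/(Pk^2\ln P))$, which exceeds $C/P^2$ for large $P$. Since $C\ge M_0$, we have $P\le(\ln C)^K$. This proves the first claim.

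For the second claim take $\varepsilon=1/(8M)$. Then $P\le\ln^K(1/\varepsilon)$ and $k=O(\ln(1/\varepsilon))$, and (12) gives the stated bound. □

These instances have $n\le(\ln C)^K$ items. Thus, under the hypothesis of Proposition 8, the certificate produced by $DP_{PKP}$ is within a factor $O((\ln C)^{3K})$ of the smallest one.

## 5 Comparison with the NP-hardness reduction

The reduction in [17] takes a list of integers, asks whether some sublist has a prescribed product, and uses the integers as profits. We show that this source problem can be solved much faster than the bound of Proposition 5. The idea of splitting the primes at $P^{1/3}$ and viewing integers as edges goes back to Erdős; see [18] for a recent use.

**Proposition 9** *Given $n\le P^{O(1)}$ integers $p_j\in\{1,\dots,P\}$ and an integer $1\le T\le P^n$, a bounded-error randomized algorithm decides in time $\exp(O(P^{1/3}))$ whether some subset has product $T$.*

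*Proof* Reject if $T$ has a prime factor above $P$. Let $q_1,\dots,q_h$ be the primes up to $P^{1/3}$, and call the other primes *large*. Let $\nu_q(m)$ be the exponent of $q$ in $m$, and put

$$b=1+\lfloor n\log_2P\rfloor,\qquad c(m)=\sum_{i=1}^h\nu_{q_i}(m)\,b^{i-1}.$$

The function $c$ turns products into sums. For $m\le P^n$, the value $c(m)$ determines all $\nu_{q_i}(m)$ and is less than $b^h=\exp(O(P^{1/3}))$.

Each $p_j$ has at most two large prime factors, counted with multiplicity. Give item $j$ two labels, namely these factors, padded with a dummy label if necessary. Try each cardinality $s\in\{0,\dots,n\}$. Create $\nu_q(T)$ vertices labelled $q$ for every large prime $q$, and add dummy-labelled vertices until there are $2s$ vertices. Skip $s$ if there are already more.

For each item $j$, add two vertices joined by an edge of cost 0. Connect the first to all vertices carrying the first label of $j$, at cost $c(p_j)$. Connect the second to all vertices carrying the second label, at cost 0.

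In a perfect matching, the two vertices of an item are matched either to each other or both to labelled vertices. Hence a perfect matching of cost exactly $c(T)$ exists if and only if some $s$ items have product $T$. This can be decided in randomized time polynomial in the size of the graph and the largest cost [15]. □

Consequently, with polynomially many items, that reduction cannot give a lower bound beyond $\exp(O(P^{1/3}))$ for randomized algorithms. For the instances of Sect. 4 the prescribed-product question is even trivial, since it suffices to divide $T$ by the profits. Their difficulty lies in certifying that an interval contains no subset product.

## 6 Conclusions

We have shown that small profits help dynamic programming and branch-and-bound much less for PKP than for KP. In the certificate model, with distinct positive profits, the worst-case size is $\exp(P^{1-o(1)})$. Profits up to $(\ln C)^K$ force a positive power of $C$ exactly when $K>1$, and the exponent tends to 1 as $K$ grows. Given a zero-free half-plane for the zeta function, the dynamic program of [5] is optimal in the model up to logarithmic factors for a fixed $K$.

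Three questions remain open. The exponents in Propositions 2 and 5 differ by a factor $\ln P$. The exact power of $C$ is unknown for small $K>1$: even under the Riemann hypothesis, Proposition 8 needs $K>4$. Finally, we do not know whether cutting planes or algebraic methods can solve PKP with distinct profits in time $\exp(P^{1-\delta})$, times a polynomial in the input length, for some $\delta>0$.

## References

1. Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for Subset Sum and Bicriteria Path. ACM Trans. Algorithms **18**(1), 6:1–6:22 (2022)
2. Alekhnovich, M., Borodin, A., Buresh-Oppenheim, J., Impagliazzo, R., Magen, A., Pitassi, T.: Toward a model for backtracking and dynamic programming. Comput. Complex. **20**, 679–740 (2011)
3. Bova, S., Capelli, F., Mengel, S., Slivovsky, F.: Knowledge compilation meets communication complexity. In: IJCAI, pp. 1008–1014 (2016)
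4. Chvátal, V.: Hard knapsack problems. Oper. Res. **28**, 1402–1411 (1980)
5. D'Ambrosio, C., Furini, F., Monaci, M., Traversi, E.: On the Product Knapsack Problem. Optim. Lett. **12**, 691–712 (2018)
6. de Colnet, A.: A lower bound on DNNF encodings of pseudo-Boolean constraints. arXiv:2101.01953 (2021)
7. Erdős, P., Graham, S.W., Ivić, A., Pomerance, C.: On the number of divisors of $n!$. In: Analytic Number Theory, vol. 1, pp. 337–355. Birkhäuser, Boston (1996)
8. Esseen, C.-G.: On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrscheinlichkeitstheorie verw. Geb. **5**, 210–216 (1966)
9. Halman, N., Kovalyov, M.Y., Quilliot, A., Shabtay, D., Zofi, M.: Bi-criteria path problem with minimum length and maximum survival probability. OR Spectrum **41**, 469–489 (2019)
10. Jeroslow, R.G.: Trivial integer programs unsolvable by branch-and-bound. Math. Program. **6**, 105–109 (1974)
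11. Jerrum, M., Snir, M.: Some exact complexity results for straight-line computations over semirings. J. ACM **29**, 874–897 (1982)
12. Ji, X.: Proof of the quasi Riemann hypothesis using $\mathbb Q[i]$. arXiv:2611.16665 (2026)
13. Micciancio, D.: The shortest vector in a lattice is hard to approximate to within some constant. SIAM J. Comput. **30**, 2008–2035 (2001)
14. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
15. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)
16. OpenAI: The quasi-Riemann hypothesis: a zero-free half-plane $\operatorname{Re}s>7/8$. Preprint, github.com/openai/math (2026)
17. Pferschy, U., Schauer, J., Thielen, C.: The Product Knapsack Problem: approximation and complexity. arXiv:1901.00695 (2019)
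18. Raghavan, R.: Sharp bounds for sets with distinct subset products. arXiv:2501.02695 (2025)
19. Titchmarsh, E.C.: The Theory of the Riemann Zeta-Function, 2nd edn., revised by D.R. Heath-Brown. Oxford University Press, Oxford (1986)
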